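# The Critical Damping for Lazy Training with Nesterov's Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow moves every neuron of a two-layer ReLU network of width $m$ by only $O(m^{-1/2})$. We ask how much damping Nesterov's flow, with friction $\gamma/t$, needs in order to do the same. The existing analysis assumes $\gamma>6$. We prove that the exact condition is $\gamma\ge2$ on every dataset, except for orthogonal inputs, where it is $\gamma>1$. The obstruction is invisible in the kernel dynamics: it comes from neurons that reach a kink late and are thrown off by the oscillating error. For leaky ReLU on orthogonal inputs we find a second threshold. The largest displacement vanishes as $m\to\infty$ if $\gamma>4/3$, and does not if $\gamma<4/3$.

## 1 Introduction

The neural tangent kernel (NTK) [7] describes a wide network whose weights stay near their initial values, a regime called lazy training [4]. For two-layer ReLU networks, Du et al. [6] showed that gradient flow moves each neuron by $O(m^{-1/2})$ over all time. Constant momentum has since been studied in discrete time [9, 10, 15] and in continuous time [3, 11]. In these works the loss decays exponentially, and the displacement is bounded by summing or integrating that decay.

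Nesterov's time-dependent momentum leads to a flow with vanishing damping $\gamma/t$ [14], under which the loss decays polynomially. Bu, Xu and Chen [3] studied this flow on wide ReLU networks. They derive the rate $t^{-\alpha}$ for $4<\alpha\le2\gamma/3$, and note that their assumption $\gamma>6$ serves only to keep training lazy. We know of no improvement of this range for ReLU networks, and of no necessary condition.

For convex objectives, the corresponding question is whether the trajectory converges. It does for $\gamma>3$ [1] and for $\gamma=3$ [8]. Morteza [12, 13] gave counterexamples for every $\gamma<3$, using potentials that turn oscillation across a valley into motion along it. One smooth example in [12] diverges exactly when $\gamma\le2$. These results do not apply to the nonconvex, nonsmooth loss of a randomly initialized network.

We study two questions.

- For which $\gamma$ does every neuron stay within $O(m^{-1/2})$ of its initialization for all time?
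- When this fails, does the displacement at least tend to zero with the width?

Theorems 1 and 2 answer the first question for every dataset and every $\gamma>0$, for both ReLU and leaky ReLU. Theorem 1 also raises the loss exponent from $2\gamma/3$ to any number below $\gamma$. Theorem 3 answers the second question for leaky ReLU on orthogonal inputs, apart from the critical value $\gamma=4/3$.

The mechanism is as follows. The error oscillates with amplitude $t^{-\gamma/2}$. A neuron that crosses a kink at time $T$ keeps part of its oscillatory velocity, and then coasts a distance of order $m^{-1/2}T^{1-\gamma/2}$. An early crossing can send a neuron on a slow path back to the kink, so $T$ can be arbitrarily large. The effect resembles the ponderomotive force at a sharp edge of an oscillating field [5].

## 2 Preliminaries

Fix unit vectors $x_1,\dots,x_n$, no two parallel, and labels $y\in\mathbb R^n$. Put $G_{ik}=x_i^\top x_k$. Let $\sigma(z)=\max\{z,\kappa z\}$ with $0\le\kappa<1$, so that $\kappa=0$ is ReLU. The predictions, error and loss are
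$$f_i=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x_i),\qquad \Delta=f-y,\qquad L=\tfrac12\|\Delta\|^2 .$$
As in [3, 6], we draw $w_r(0)\sim N(0,I)$ and $a_r\sim\mathrm{unif}\{-1,1\}$ independently, and train only the $w_r$. With $D=\frac{d^2}{dt^2}+\frac\gamma t\frac d{dt}$, Nesterov's flow is
$$Dw_r=-\frac{a_r}{\sqrt m}\sum_i s_{ri}\Delta_i x_i,\qquad s_{ri}(t)\in\partial\sigma(w_r^\top x_i),\qquad \dot w_r(0)=0. \tag{2.1}$$

A solution has a locally Lipschitz derivative and satisfies (2.1) almost everywhere, with measurable $s_{ri}$. Locally uniform limits of solutions of such inclusions are again solutions, by weak-$*$ compactness of the slopes. Smoothing $\sigma$ and applying the energy bound and Arzelà–Ascoli therefore gives global solutions. We do not assume uniqueness, and our theorems hold for any measurable choice of solution.

Define
$$R_m=\sup_{t\ge0}\max_r\|w_r(t)-w_r(0)\|.$$
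We call the flow **lazy** if $\sqrt m\,R_m$ is bounded in probability as $m\to\infty$, with the data fixed.

Put $\xi_r=\sqrt m\,(w_r-w_r(0))$ and $z_{ri}=\sqrt m\,w_r^\top x_i$. Define $u(t)\in\mathbb R^n$ by $Du=-\Delta$ and $u(0)=\dot u(0)=0$. Almost everywhere,
$$D\xi_r=a_r\sum_i s_{ri}x_i\,Du_i,\qquad \dot\Delta_i=\frac1m\sum_r a_rs_{ri}\dot z_{ri}. \tag{2.2}$$
A **contact** of neuron $r$ is a time at which some $z_{ri}$ vanishes.

The NTK matrix is $H_{ik}=\frac1m G_{ik}\sum_r s_{ri}s_{rk}$. The error dynamics $D\Delta+H\Delta=0$ of [3] holds between contacts. At a contact, neuron $r$ makes $\dot\Delta_i$ jump by $(1-\kappa)a_r|\dot z_{ri}|/m$, so we work with (2.2) instead.

**Fact 2.1.** The matrix $H^\infty=\mathbb E H(0)$ has smallest eigenvalue $\lambda_0>0$.

For ReLU this is [6, Theorem 3.1]. In general $H^\infty=(1-\kappa)^2H^\infty_{\rm ReLU}+\kappa G$.

Let $\rho(t)=(1+t)^{-\gamma/2}$. Let $j$ solve $Dj+j=0$ with $j(0)=1$ and $j'(0)=0$. It is a multiple of $t^{-\nu}J_\nu(t)$ with $\nu=(\gamma-1)/2$, as in [14]. The Bessel asymptotics [16] give $c_\gamma>0$ and $\theta_\gamma$ with
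$$(j,j')(t)=c_\gamma t^{-\gamma/2}\big[(\cos(t-\theta_\gamma),-\sin(t-\theta_\gamma))+O(1/t)\big]. \tag{2.3}$$

Given $M>1$, call an initialization **regular** if the following hold.

- **(R1)** $M^{-1}\le\|\Delta(0)\|\le M$, $\|H(0)-H^\infty\|\le m^{-1/4}$, and no $z_{ri}(0)$ vanishes.
- **(R2)** For every $i$ and every interval $I$, at most $\sqrt m|I|+\log^2m$ neurons have $z_{ri}(0)\in I$.
- **(R3)** Take any $i$, any interval $I\subset[-\log m,\log m]$, any sign $a$, and any pattern of nonzero signs of $(w^\top x_k)_{k\ne i}$ attained by some $w\perp x_i$. At least $c_0\sqrt m|I|-\log^2m$ neurons have this pattern, $a_r=a$, $z_{ri}(0)\in I$, and $|z_{rk}(0)|\ge\log m$ for all $k\ne i$.

**Lemma 2.2.** $\Delta(0)$ converges in law to a nondegenerate Gaussian. For a suitable $c_0>0$ depending on the inputs, all the conditions above except the bounds on $\|\Delta(0)\|$ hold with probability tending to one.

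The proof is in Appendix A. In all proofs below, the initialization is regular and $m$ is large. Constants $c,C$ may depend on the data, $\gamma$, $\kappa$ and $M$. All $o(\cdot)$ terms are uniform over regular initializations and solutions.

## 3 Nesterov's Flow with Strong Damping

**Theorem 1.** *Let $\gamma\ge2$. Take $\alpha=2$ if $\gamma=2$, and any $\alpha\in(2,\gamma)$ otherwise. For every $\delta>0$ there is $C$ such that, for all large $m$, with probability at least $1-\delta$,*
$$R_m\le Cm^{-1/2}\qquad\text{and}\qquad L(t)\le C(1+t)^{-\alpha}\quad\text{for all }t\ge0 .$$

By (2.3), the linearized network has loss exponent exactly $\gamma$. The theorem includes the endpoint $\gamma=2$, where the velocity envelope $1/t$ is not integrable.

### 3.1 Proof of Theorem 1

The first lemma shows that a neuron cannot build up speed by crossing kinks repeatedly. We write $\operatorname{osc}$ for the diameter of the range of a function.

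**Lemma 3.1.** *On a compact interval, let*
$$P(t)=e(t)+\sum_{i=1}^n x_i\int_{t_0}^t s_i\,\dot q_i\,d\tau ,$$
*with $e$ continuous, $q_i$ absolutely continuous and $s_i\in[0,1]$ measurable. Suppose $s_i$ is monotone on every interval on which $x_i^\top P$ has no zero. If $\operatorname{osc}e$ and all $\operatorname{osc}q_i$ are at most $\mu$, then $\operatorname{osc}P\le C\mu$, where $C$ depends only on the $x_i$.*

*Proof.* We induct on $n$, the case $n=0$ being trivial. Let $C'$ be valid for all subfamilies of size $n-1$. On a compact interval where $x_i^\top P\neq0$, the second mean value theorem gives $\operatorname{osc}\int s_i\dot q_i\le\mu$. Absorbing this term into $e$ yields $\operatorname{osc}P\le2C'\mu$ on that interval.

Hence, if $|x_i^\top P|>2C'\mu$ for some $i$ at some time, then $x_i^\top P$ never vanishes and we are done. Otherwise the projection of $P$ on the span of the $x_i$ is bounded by $C\mu$. The orthogonal component of $P$ is that of $e$. ∎

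Taking $P=t^\gamma\dot\xi_r$ and $q=a_rt^\gamma\dot u$ in (2.2) gives
$$t^\gamma\|\dot\xi_r(t)\|\le C\sup_{\tau\le t}\tau^\gamma\|\dot u(\tau)\|. \tag{3.1}$$

**An energy estimate for all $\gamma>0$.** Fix a constant $B$ and consider an initial time interval on which $\|u\|\le B$. As in [6], we separate the neurons near a kink from the others. Call $r$ *safe* if $|z_{ri}(0)|>\sqrt nB$ for all $i$. A safe neuron has no contact and satisfies $\xi_r=a_r\sum_i s_{ri}(0)u_ix_i$. By (R2), the number $N$ of unsafe neurons is $O_B(\sqrt m)$. So the contribution $H_s$ of the safe neurons to $H$ satisfies $H_s\succeq\lambda_0I/2$.

Let $K=\frac1m\sum_r\|\dot\xi_r\|^2$ and $E=L+K/2$. Then $K\ge\frac{\lambda_0}2\|\dot u\|^2$ and $\dot E=-\gamma K/t$. Adding a cross term to the energy is standard for this flow [2, 12]. Here we use
$$V=t^\gamma\Big(E+\frac\gamma{2t}\Delta^\top\dot u\Big),$$
which is comparable to $t^\gamma E$ beyond a constant time $t_0$. With $b_r=a_r\sum_i s_{ri}\dot u_ix_i$, equation (2.2) gives $\dot\Delta^\top\dot u=\frac1m\sum_r\dot\xi_r^\top b_r$, and therefore
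$$\dot V=\frac\gamma2t^{\gamma-1}\Big(\frac1m\sum_r\dot\xi_r^\top(b_r-\dot\xi_r)-\frac1t\Delta^\top\dot u\Big). \tag{3.2}$$
Safe neurons contribute zero to the sum, and any other neuron contributes at most $\|b_r\|^2/4$. Thus $\dot V\le C\big(t^{-2}+N/(mt)\big)V$ for $t\ge t_0$, and
$$E(t)\le C(1+t)^{-\gamma+CN/m}, \tag{3.3}$$
with $C$ independent of $B$.

**The case $\gamma>2$.** For large $m$, (3.3) gives $E\le C(1+t)^{-\alpha}$ and $\|\dot u\|\le C(1+t)^{-\alpha/2}$. The last bound is integrable. If $B$ exceeds its integral, then $\|u\|$ never reaches $B$. Integrating the resulting bound in (3.1) gives $\|\xi_r\|\le C$.

**The case $\gamma=2$.** Now $tDv=(tv)''$ for any function $v$. Put $q=(tu)'$ and $P_r=(t\xi_r)'$, so that
$$\dot q=-t\Delta,\qquad \dot P_r=a_r\sum_i s_{ri}x_i\dot q_i .$$
Consider an initial interval on which $\|q\|\le B$, so that also $\|u\|\le B$. Since $s_{ri}\in\partial\sigma(tz_{ri})$, Lemma 3.1 applies to $P_r+\sqrt m\,w_r(0)$. It gives $\|P_r\|\le CB$, hence $\|\xi_r\|\le CB$.

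Homogeneity gives $\frac1m\sum_ra_rs_{ri}(tz_{ri})'=(tf_i)'$. It follows that
$$\frac d{dt}\Big[\frac1{2m}\sum_r\|P_r\|^2+t^2L+q^\top\Delta(0)\Big]=-\frac1m\sum_{r}\sum_i a_r\big(s_{ri}-s_{ri}(0)\big)z_{ri}(0)\,\dot q_i .$$
Only indices in $I_r=\{i:|z_{ri}(0)|\le CB\}$ contribute, and $I_r$ is empty for all but $O_B(\sqrt m)$ neurons. Let $\zeta_r$ be the projection of $\sqrt m\,w_r(0)$ on $\operatorname{span}\{x_i:i\in I_r\}$, so that $\|\zeta_r\|=O_B(1)$. The time integral of the inner sum equals
$$\zeta_r^\top\Big(P_r-a_r\sum_i s_{ri}(0)q_ix_i\Big)=O_B(1).$$
The bracket vanishes at $t=0$. Keeping only the safe neurons in it, we get
$$\tfrac{\lambda_0}4\|q\|^2+t^2L\le M\|q\|+O_B(m^{-1/2}).$$
With $B=4M/\lambda_0+1$, the norm $\|q\|$ never reaches $B$. Together with $L\le E(0)$, this proves both bounds. Lemma 2.2 with $M$ large gives the probability statement. ∎

### 3.2 A finite horizon for $\gamma<2$

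**Lemma 3.2.** *Let $0<\gamma<2$. There is $\varepsilon_0>0$ such that, up to time $T_m=\varepsilon_0m^{1/(2-\gamma)}$, only the $O(\sqrt m)$ neurons with $\min_i|z_{ri}(0)|\le C$ can have contacts, and*
$$\|u\|\le C,\quad \|\dot\xi_r\|\le C\rho,\quad c\rho\le\|\Delta\|+\|\dot u\|\le C\rho,\quad \|\dot\Delta-H(0)\dot u\|\le Cm^{-1/2}\rho .$$

*Proof.* Take $B=4(M+1)/\lambda_0$. While $\|u\|\le B$ and $t\le m^{1/(2-\gamma)}$, (3.3) and (3.1) give $E\le C\rho^2$ and $\|\dot\xi_r\|\le C\rho$. Hence $\|\dot\Delta-H_s\dot u\|\le Cm^{-1/2}\rho$. Integrating gives $\|H_su\|\le2M+1$ for $t\le T_m$ if $\varepsilon_0$ is small, so $\|u\|$ stays below $B$. Since $H_s=H(0)+O(m^{-1/2})$, all the upper bounds follow.

We have $\|\Delta\|\ge1/(2M)$ on a fixed initial interval, and $\dot E\ge-2\gamma E/t$. So $V(t_0)\ge c$. By (3.2), $\dot V\ge-Ct^{-2}V-Cm^{-1/2}/t$, which gives $V\ge c-Cm^{-1/2}\log m$ up to $T_m$. The lower bound follows because $K\le C\|\dot u\|^2+Cm^{-1/2}\rho^2$. ∎

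By Gronwall's inequality, on every fixed time interval,
$$u=(H^\infty)^{-1}\big(j(t\sqrt{H^\infty})-I\big)\Delta(0)+o(1), \tag{3.4}$$
and the same holds for the first two derivatives.

## 4 Nesterov's Flow with Weak Damping

**Theorem 2.** *Let $0<\gamma<2$, and let the labels be arbitrary.*

*(a) If $\kappa>0$, or if some two inputs are not orthogonal, the flow is not lazy. There is $c>0$ such that $\liminf_m\mathbb P(\sqrt m\,R_m>\Lambda)\ge c$ for every $\Lambda$.*

*(b) If $\kappa=0$ and the inputs are orthogonal, the flow is lazy for $\gamma>1$, while $\mathbb P(R_m=\infty)\to1$ for $\gamma\le1$.*

So an arbitrarily small correlation between two inputs moves the ReLU threshold from $1$ to $2$. Part (b) is proved in Appendix B.

### 4.1 Proof of Theorem 2(a)

When the forces on the two sides of a kink are positive multiples of each other, every crossing pushes the neuron in the same direction.

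**Lemma 4.1.** *Let $A_+>A_->0$, and put $\phi(z)=z/A_\pm$ for $\pm z\ge0$. Suppose $z$ and $U$ have locally Lipschitz derivatives and $Dz=A(t)\,DU$, where $A\in[A_-,A_+]$ and $A=A_\pm$ when $\pm z>0$. Then*
$$p=-t^\gamma\frac d{dt}\big(\phi(z)-U\big)$$
*is nondecreasing. It is constant on intervals where $z\ne0$, and at a zero of $z$ it jumps by $(A_-^{-1}-A_+^{-1})t^\gamma|\dot z|$. This also holds for $\gamma=0$, on all of $\mathbb R$.*

*Proof.* Let $\phi_\varepsilon$ be a mollification of the concave function $\phi$. Then $D\phi_\varepsilon(z)\le\phi_\varepsilon'(z)Dz$. The right side converges boundedly to $DU$ almost everywhere, because $Dz=DU=0$ almost everywhere on $\{z=0\}$. So $\dot p\ge0$ as a distribution, with equality where $z\neq0$. The one-sided derivatives of $\phi(z)$ give the jump. ∎

Next we study one neuron near one kink, with forces that are only approximately proportional.

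**Lemma 4.2.** *Let $0<\gamma<2$ and $A_+>A_->0$. There is $\varepsilon>0$ with the following property. Let $U_\pm$ be smooth with $\dot U_\pm(0)=0$, put $F_\pm=DU_\pm$, and assume*
$$|U_\pm-A_\pm j|+|\dot U_\pm-A_\pm j'|+|F_\pm+A_\pm j|\le\varepsilon\rho. \tag{4.1}$$
*Then for every $\Lambda$ there are $z_0$ and $T$ such that every solution of*
$$Dz=F_-+h\,(F_+-F_-),\quad h\in\partial\max\{z,0\},\quad z(0)=z_0,\quad\dot z(0)=0 \tag{4.2}$$
*has $|z(T)-z_0|>\Lambda$.*

*Proof.* Put $\psi=z-U_+$, so that $D\psi=-(1-h)(F_+-F_-)$. We choose a small $\delta>0$ first and $\varepsilon\ll\delta$ afterwards. Let $\tau(z_0)$ be the first time at which $\psi\le\delta\rho$.

*Step 1: the motion up to $\tau$.* If $\psi\ge\delta\rho/2$ and $z\le0$, then $U_+\le-\delta\rho/2$, so $F_+>F_->0$ by (4.1). Thus $D\psi\le0$, and $\psi$ is nonincreasing until it reaches $\delta\rho/2$. Until then, each zero of $z$ is either crossed transversally or followed at once by $z>0$. So the solution is unique up to that time, and by compactness it depends continuously on $z_0$.

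*Step 2: if $\psi(t_1)\le2\delta\rho(t_1)$ for some $t_1$, then $\tau<\infty$.* By (2.3) there are $\ell$ and $c$, independent of $t_1$, such that $[t_1,t_1+\ell]$ contains a unit interval on which $j\le-c\rho(t_1)$. Suppose $\tau=\infty$. For small $\delta$ we then have $z<0$ on that interval, so $D\psi\le-c'\rho(t_1)$ there. Hence $\psi$ drops by at least $c''\rho(t_1)$, with $c''$ independent of $\delta$. If $2\delta<c''$, then $\psi$ becomes negative, a contradiction.

*Step 3: $\tau$ takes arbitrarily large finite values.* We have $\tau=0$ for very negative $z_0$ and $\tau=\infty$ for large $z_0$. Let $z^*=\sup\{z_0:\tau(z_0)<\infty\}$. If $\tau(z^*)$ were finite, continuity and Step 2 would make $\tau$ finite slightly above $z^*$. So $\tau(z^*)=\infty$. There are thus initial values increasing to $z^*$ with $\tau$ finite, and $\tau\to\infty$ along them by continuity.

*Step 4: ejection.* It remains to show that, for $\varepsilon$ small,
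$$1/\varepsilon\le\tau<\infty\quad\Longrightarrow\quad z(2\tau)\le-\varepsilon\,\tau^{1-\gamma/2}. \tag{4.3}$$
Suppose not, and take counterexamples with $\varepsilon\to0$. Lemma 3.1 gives $|\dot z|\le C\rho$. So a subsequence of the functions $z(\tau+t)/(c_\gamma\rho(\tau))$ converges in $C^1_{\rm loc}(\mathbb R)$ to some $Z$. This limit satisfies the hypothesis of Lemma 4.1 with $\gamma=0$ and $U=\cos(t-\theta)$, for some phase $\theta$. Hence $\chi=\phi(Z)-U$ is concave.

By Step 1, $\Psi=Z-A_+U$ is nonincreasing on $(-\infty,0]$. Also $\Psi(0)=\delta/c_\gamma$, which lies in $(0,A_+)$ for small $\delta$. Take $t_1<0$ with $U(t_1)=1$. Near $t_1$ we have $Z>0$ and $\chi=\Psi/A_+$, so $\chi(t_1)>0$ and $\dot\chi(t_1)\le0$.

If $\chi$ were constant on $[t_1,\infty)$, then $Z$ would have no transversal zero there, by Lemma 4.1. This forces $\chi\ge1$ and $\Psi(0)\ge A_+$, which is false. By concavity there is therefore $t_2>0$ with $\chi(t_2)<-2$ and $\dot\chi(t_2)<0$.

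Far along the subsequence, at time $\tau+t_2$, the function $z-U_-$ is below $-2A_-c_\gamma\rho(\tau)$ and has derivative at most $-c\rho(\tau)$. From then on $|U_-|\le(A_-c_\gamma+o(1))\rho(\tau)$, and $D(z-U_-)=0$ while $z<0$. So $z$ stays negative, and $z(2\tau)\le-c'\tau^{1-\gamma/2}$. This contradicts the choice of the counterexamples and proves (4.3). ∎

We now find such a neuron in the network. Choose $i$ and $w\perp x_i$ with $w^\top x_k\ne0$ for all $k\ne i$. If $\kappa=0$, choose them so that $G_{il}\ne0$ and $w^\top x_l>0$ for some $l\neq i$. Put $s_k=\sigma'(w^\top x_k)$ for $k\ne i$ and $s_i=\kappa$, and define
$$b_-=(s_kG_{ik})_{k\le n},\qquad b_+=b_-+(1-\kappa)e_i .$$
Each $H^\infty_{ik}$ is a positive multiple of $G_{ik}$, so
$$e_i^\top H^\infty b_-=\sum_ks_kG_{ik}H^\infty_{ik}>0 .$$
Expanding in an eigenbasis of $H^\infty$, we find a unit eigenvector $v$, with eigenvalue $\lambda$, such that $v_i>0$ and $b_-^\top v>0$. Put $A_\pm=b_\pm^\top v/\lambda$, so that $A_+>A_->0$.

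For $\Delta_0\in\mathbb R^n$ let
$$U_\pm(t)=b_\pm^\top(H^\infty)^{-1}j(t\sqrt{H^\infty})\Delta_0 .$$
For $\Delta_0=v$ this equals $A_\pm j(\sqrt\lambda\,t)$. Rescaling time preserves the form of (4.2), and every mode is $O(\rho)$ together with its derivatives. So Lemma 4.2 applies for all $\Delta_0$ in a small closed ball $\mathcal B$ around $v$.

Suppose that for infinitely many $m$ some regular initialization has $\Delta(0)\in\mathcal B$ and $\sqrt m\,R_m\le\Lambda$. Pass to a subsequence with $\Delta(0)\to\Delta_0$, and take $z_0$ and $T$ from Lemma 4.2. By (R3) there are neurons with $a_r=1$, the pattern of $w$, and $z_{ri}(0)\to z_0$, which are too far from the other kinks to reach them. By (2.2) and (3.4), a subsequence of these $z_{ri}$ converges to a solution of (4.2). That solution has $|z(T)-z_0|\le\Lambda$, a contradiction.

Finally, $\mathbb P(\Delta(0)\in\mathcal B)$ has a positive limit by Lemma 2.2. ∎

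**Remark 4.3.** By homogeneity, $\mathcal B$ may be replaced by $Y\mathcal B$ for any $Y>0$. For the labels $y=-Yv$ with $Y$ large, the constant $c$ in Theorem 2(a) is therefore arbitrarily close to one.

## 5 Extension: A Second Threshold for Leaky ReLU

Theorem 2 leaves open whether $R_m\to0$ at a slower rate. For leaky ReLU on orthogonal inputs we can follow the finite network long enough to decide this.

**Theorem 3.** *Let the inputs be orthogonal and $0<\kappa\le1/2$. For every $\delta>0$ there are $c,C>0$ such that, for all large $m$, the following hold with probability at least $1-\delta$. Here $\beta=\frac{3\gamma-4}{4\gamma-4}$.*

*(a) If $4/3<\gamma<2$, then $R_m\le Cm^{-\beta}$, and $L(t)\le C(1+t)^{-\gamma}$ for all $t$.*

*(b) If $1<\gamma<4/3$, then at some time at least $c\,m^{(4-3\gamma)/(4-2\gamma)}$ neurons satisfy $\|w_r(t)-w_r(0)\|\ge c$. If $\gamma\le1$, then $R_m=\infty$.*

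*(c) If $\gamma=4/3$, or if $4/3<\gamma<2$ and $\kappa$ is small enough in terms of $\gamma$, then $R_m\ge c\,m^{-\beta}/\log^3m$.*

The exponent comes from a count. About $\sqrt m\,T^{1-\gamma}$ neurons return to the kink after time $T$, so the last one returns near $T=m^{1/(2\gamma-2)}$. It then travels $m^{-1/2}T^{1-\gamma/2}=m^{-\beta}$.

### 5.1 Counting late contacts

For orthogonal inputs, (2.2) splits into $n$ copies of the problem with one sample. We take $n=1$ and drop the index $i$. Apply Lemma 4.1 with $A_+=1$, $A_-=\kappa$ and $U=a_ru$, and write
$$\psi_r=\phi(z_r)-a_ru,\qquad p_r=-t^\gamma\dot\psi_r,\qquad \Pi=\frac1{\kappa^2m}\sum_rp_r .$$
Each $p_r$ starts at zero and is nondecreasing, and we take it left-continuous. By Lemma 3.2, $p_r\le Ct^\gamma\rho$ up to $T_m$.

The case $\gamma\le1$ is now short. By (3.4) and (R3), some neuron $r$ crosses transversally, so $\psi_r\to-\infty$. If $z_r$ stays bounded, then $a_ru\to+\infty$, and $z_k\to-\infty$ for every neuron with $a_k=-a_r$. Either way $R_m=\infty$. From now on $1<\gamma<2$.

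We have $\Delta=\Phi(u,t)$, where
$$\Phi(v,t)=\frac1m\sum_ra_r\,\sigma\big(\phi^{-1}(\psi_r(t)+a_rv)\big)-y$$
has slopes in $[\kappa^2,1]$ as a function of $v$. Let $\bar u(t)$ be its zero, and let $g_r=\psi_r+a_r\bar u$ be the center about which neuron $r$ oscillates. Then
$$\phi(z_r)=g_r+a_r(u-\bar u),\qquad t^\gamma|\dot{\bar u}|\le\Pi,\qquad |t^\gamma\dot g_r+p_r|\le\Pi. \tag{5.1}$$
Moreover, $u-\bar u$ has the sign of $\Delta$, and $|\Delta|\le|u-\bar u|\le\kappa^{-2}|\Delta|$.

We can fix $C_0$ so that $|u-\bar u|\le C_0\rho$ up to $T_m$, and also on any interval that starts in $[1,T_m]$ and has no contact in its interior. Indeed, on such an interval $Y=t^{\gamma/2}\Delta$ solves $\ddot Y+\Omega Y=0$ with $\Omega=H+\gamma(2-\gamma)/(4t^2)$ and constant $H\in[\kappa^2,1]$. So $\dot Y^2+\Omega Y^2$ is nonincreasing.

**Lemma 5.1.** *There are $c_1,c_2,\ell>0$ such that, if $t+\ell\le T_m$ and $|g_r|<c_1\rho(t)$ on $[t,t+\ell]$, then $p_r(t+\ell)\ge c_2(1+t)^{\gamma/2}$.*

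*Proof.* By Lemma 3.2, on a window of fixed length after $t$, the pair $(\Delta,\dot u)/\rho(t)$ has norm in $[c,C]$. It solves the harmonic system $\dot\Delta=H^\infty\dot u$, $\ddot u=-\Delta$ up to errors $O(1/t)+o(1)$. So for large $t$, the window $[t+1,t+\ell-1]$ contains an interval on which $\dot u\ge c\rho(t)$ and $\Delta$ runs from $-c_1\rho(t)$ to $c_1\rho(t)$. Enlarging $\ell$ and decreasing the constants extends this to all $t$.

By (5.1), $z_r$ vanishes at some time $\tau$ in that interval. There $|\dot u|\le\tau^{-\gamma}p_r(\tau)+|\dot z_r|/\kappa$. The jump formula then gives $p_r(\tau+)\ge(1-\kappa)\tau^\gamma|\dot u(\tau)|$. ∎

The next two definitions use constants $\varepsilon,T_0,C_1$, fixed in Lemma 5.2.

- The flow is **calm up to $t$** if $\Pi(t)\le\varepsilon$ and $|u-\bar u|\le C_0\rho$ on $[0,t]$.
- Neuron $r$ is **pending at $\tau\ge T_0$** if $g_r>0$ on $[0,\tau]$, $z_r>0$ on $[T_0,\tau]$, and $z_r(\tau)\le C_1\tau^{1-\gamma}$.

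**Lemma 5.2.** *For suitable $\varepsilon,T_0,C_1$, the following holds. If the flow is calm up to $t\ge2T_0$ and $z_r(t)=0$, then $r$ is pending at every $\tau\in[T_0,t/2]$.*

*Proof.* Let $t'$ be the first contact of $r$ in $[T_0,t]$, so that $p_r(t')=p_r(T_0)$. Suppose $p_r(T_0)<2\varepsilon$. Then $|\dot g_r(\tau)|\le\min\{C,3\varepsilon\tau^{-\gamma}\}$ on $[0,t']$, and $|g_r(t')|\le C_0\rho(T_0)$. Since $\gamma>1$, for $\varepsilon$ small and $T_0\ge\ell$ large this gives $|g_r|<c_1$ on $[0,\ell]$. That contradicts Lemma 5.1 once $2\varepsilon<c_2$.

Hence $\dot g_r(\tau)\le-\varepsilon\tau^{-\gamma}$ on $[T_0,t]$. Since $\gamma<2$, we may enlarge $T_0$ so that, for $\tau\in[T_0,t/2]$,
$$g_r(\tau)\ge c\,\varepsilon\,\tau^{1-\gamma}-C_0\rho(\tau)>C_0\rho(\tau).$$
So $z_r>0$ there. On $[0,T_0]$, $\psi_r$ is nonincreasing and $\bar u$ varies by $O(m^{-1/2})$, so $g_r>0$ there too. Finally, integrating $|\dot g_r|\le(p_r(T_0)+\varepsilon)\tau^{-\gamma}$ backwards from $t'$ gives $z_r(\tau)\le C_1\tau^{1-\gamma}$. ∎

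**Lemma 5.3.** *Let $\Theta(t)=m^{-1/2}t^{1-\gamma/2}+m^{-1}t^{\gamma/2}\log^2m$. If $1\le t<T_m$ and $\Theta(t)$ is below a small constant, then the flow is calm up to $t$ and $\Pi(t)\le C\Theta(t)$.*

*Proof.* Pending neurons repel each other. Take $r$ and $k$ pending at $\tau$, with $a_r=a_k=a$ and $z_r(0)>z_k(0)$. Up to time $\tau$, while $z_r>z_k$,
$$D(z_r-z_k)=-a\Delta\,(s_r-s_k)\ge0. \tag{5.2}$$
Indeed, $s_r\ge s_k$, and strict inequality requires $z_k\le0$. Together with $g_k>0$, this gives $a\Delta<0$ by (5.1).

So $z_r-z_k$ is nondecreasing, and $z_r(0)-z_k(0)\le C_1\tau^{1-\gamma}$. By (R2), at most $2(C_1\sqrt m\,\tau^{1-\gamma}+\log^2m)$ neurons are pending at $\tau$.

Suppose the flow is calm up to $t$. A neuron whose last contact in $[0,t]$ lies in $[2\tau,4\tau)$, with $\tau\ge T_0$, is pending at $\tau$ and has $p_r(t+)\le C\tau^{\gamma/2}$. Neurons whose last contact precedes $2T_0$ contribute $O(m^{-1/2})$ to $\Pi$. Summing over $\tau=2^lT_0$ gives $\Pi(t+)\le C\Theta(t)$.

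This bound includes any jump at $t$, and $\Pi$ is left-continuous. So calmness cannot end while $C\Theta<\varepsilon$. ∎

### 5.2 Proof of Theorem 3(a)

Fix a large $\Lambda$ and let $S=\Lambda m^{1/(2\gamma-2)}$. Since $\gamma>4/3$, we have $S=o(T_m)$ and $\Theta(2S)\to0$. So the flow is calm up to $2S$, and it remains calm until the next contact.

If no neuron is pending at $S$, then Lemma 5.2 excludes all contacts in $[2S,\infty)$. In that case $|\Delta|\le C_0\rho$ and $u$ is bounded for all time, and $p_r\le C\min\{t,S\}^{\gamma/2}$. Hence $\|\xi_r\|\le CS^{1-\gamma/2}$, which is the claimed bound. It therefore suffices to prove
$$\mathbb P(\text{regular, and some neuron is pending at }S)\le C_1\Lambda^{1-\gamma}+o(1). \tag{5.3}$$

Fix $r$. Consider two regular initializations that differ only in $z_r(0)$, and suppose $r$ is pending at $S$ in both. Mark the second with tildes, and assume $z_r(0)>\tilde z_r(0)$. Since $p_r$ is constant on $[T_0,S]$ and $z_r(S)$ is bounded, $\psi_r$ is bounded on $[0,S]$. The same holds for $\tilde\psi_r$. In particular $\Delta(0)-\tilde\Delta(0)=O(1/m)$.

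*Step 1: the two networks stay close.* We claim that
$$\sup_{t\le S}\frac1m\sum_k|\psi_k-\tilde\psi_k|=o(m^{-1/2}). \tag{5.4}$$
Neuron $r$ contributes $O(1/m)$. Of the others, only the $O(\sqrt m)$ neurons with $|z_k(0)|\le C$ contribute.

On a fixed interval $[0,T]$, each of their differences is $o(1)$, uniformly in $k$. Otherwise (3.4) and compactness would give two different solutions, with the same initial data, of
$$Dz=-a\,s\,\Delta_0\,j(t\sqrt{H^\infty}),\qquad s\in\partial\sigma(z).$$
Solutions of this equation are unique. Uniqueness could fail only where $z=\dot z=0$. Just after such a time $j$ has a fixed sign and $s\ge\kappa$, which determines the side that $z$ enters.

On $[T,S]$, Lemma 5.3 bounds the remaining change in either network by
$$\int_T^S\Pi\,t^{-\gamma}dt\le Cm^{-1/2}T^{2-3\gamma/2}+Cm^{-1}S^{1-\gamma/2}\log^2m .$$
Since $\gamma>4/3$, the second term is $o(m^{-1/2})$, and $T^{2-3\gamma/2}\to0$ as $T\to\infty$. This proves (5.4).

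It follows that $\Phi-\tilde\Phi$ and $\bar u-\tilde{\bar u}$ are $o(m^{-1/2})$ up to time $S$. By Gronwall's inequality, so are $u-\tilde u$, its derivative, and $\Delta-\tilde\Delta$ on $[0,T_0]$.

*Step 2: the two copies of neuron $r$ stay apart.* Put $e=z_r-\tilde z_r$. While $e>0$, the argument for (5.2) gives $De\ge-|\Delta-\tilde\Delta|$. So either $e(0)=o(m^{-1/2})$, or $e$ stays positive on $[0,T_0]$ and
$$e(T_0)\ge e(0)-o(m^{-1/2}),\qquad \dot e(T_0)\ge-o(m^{-1/2}).$$
On $[T_0,S]$ we have $\psi_r-\tilde\psi_r=e-a_r(u-\tilde u)$ and $D(\psi_r-\tilde\psi_r)=0$. Since $t^{-\gamma}$ is integrable at infinity, the second alternative gives
$$e(0)-o(m^{-1/2})\le(\psi_r-\tilde\psi_r)(S)\le C_1S^{1-\gamma}+2C_0\rho(S)+o(m^{-1/2}).$$
In both cases $e(0)\le(C_1\Lambda^{1-\gamma}+o(1))m^{-1/2}$.

*Step 3: union bound.* Condition on everything except $z_r(0)$. By Step 2, the values of $z_r(0)$ that make the initialization regular and $r$ pending lie in an interval of that length. The density of $z_r(0)$ is at most $m^{-1/2}$. Summing over the $m$ neurons proves (5.3). ∎

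### 5.3 Proof of Theorem 3(b) and (c)

**Lemma 5.4.** *The function $Q(t)=j(t)+\frac{1-\kappa}{\gamma-1}\,t\,j'(t)$ changes sign at a unique point $t_*$ before the first zero of $j$. Suppose that $\gamma\le4/3$ and $\kappa\le1/2$, or that $\kappa$ is small enough in terms of $\gamma$. Then $t^{\gamma-1}j(t)<t_*^{\gamma-1}j(t_*)$ for all $t>t_*$.*

The proof is in Appendix C. For (b), put $T=\varepsilon_1m^{1/(2-\gamma)}$ with $\varepsilon_1$ a small constant. For (c), define $T$ by $\sqrt m\,T^{1-\gamma}=\log^3m$. In both cases Lemma 5.3 applies at time $2T$, and we can make $\Pi(2T)$ smaller than any given constant.

After changing the signs of $y$ and all $a_r$, we may assume $\Delta(0)<0$. Put $b=-\Delta(0)/H^\infty$ and $\omega=\sqrt{H^\infty}$. By (3.4), $u=b(1-j(\omega t))+o(1)$ on fixed intervals.

We also have $\bar u=b+o(1)$ on all of $[0,2T]$. Indeed, for a fixed large $t$, the function $\bar u$ varies by $o(1)$ before $t$ and by $O(t^{1-\gamma})$ afterwards, while $|\bar u(t)-u(t)|\le C_0\rho(t)$.

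Consider a neuron with $a_r=1$ and $z_r(0)=-\kappa u(\theta)$, where $\theta$ lies in a small fixed interval $J$ centered at $t_*/\omega$. Its first contact is a transversal crossing at time $\theta$. This raises $p_r$ to
$$p(\theta)=(1-\kappa)\theta^\gamma\dot u(\theta)\ge p_0>0.$$
Until its next contact, $g_r$ equals
$$\hat g_\theta(t)=\bar u(t)-u(\theta)-\frac{p(\theta)}{\gamma-1}\big(\theta^{1-\gamma}-t^{1-\gamma}\big)=bQ(\omega\theta)+\frac{p(\theta)}{\gamma-1}t^{1-\gamma}+o(1).$$
After that contact $g_r\le\hat g_\theta$, because $p_r$ is nondecreasing.

For $\omega\theta=t_*$, the function $\hat g_\theta+u-\bar u$ equals
$$b\big[(t_*/\omega t)^{\gamma-1}j(t_*)-j(\omega t)\big]+o(1)$$
on fixed intervals. The bracket is positive for $t>\theta$ by Lemma 5.4. Given any fixed $T_1$, transversality and continuity let us shrink $J$ so that none of these neurons has a second contact by time $T_1$.

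The map $\theta\mapsto\hat g_\theta(T)$ is Lipschitz uniformly in $m$, and it changes sign in the middle half of $J$. So for any fixed $\eta>0$, we have $|\hat g_\theta(T)|\le\eta T^{1-\gamma}$ on an interval of $\theta$ of length at least $c\eta T^{1-\gamma}$. Since $\dot u\ge c$ on $J$, (R3) gives at least $c'\sqrt m\,T^{1-\gamma}$ neurons with such a $\theta$.

Arrange that $\Pi(2T)\le p_0/2$, so that $\partial_t\hat g_\theta\le-\frac12p_0t^{-\gamma}$. For $\eta$ small and $T_1$ large, both chosen independently of $J$,
$$\hat g_\theta(t)\ge c\,t^{1-\gamma}>C_0\rho(t)\ \text{ on }[T_1,T/2],\qquad \hat g_\theta(3T/2)<0 .$$
So each of these neurons has no second contact by $T/2$, and has $g_r(t)=0$ at some $t\in[T/2,3T/2]$.

If $p_r(t+\ell)$ is below a small multiple of $T^{\gamma/2}$, then (5.1) gives the hypothesis of Lemma 5.1. In either case $p_r(7T/4)\ge cT^{\gamma/2}$, and so $\psi_r(0)-\psi_r(2T)\ge cT^{1-\gamma/2}$. Since $u$ is bounded, at least $c\sqrt m\,T^{1-\gamma}$ neurons satisfy
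$$\|w_r(2T)-w_r(0)\|\ge c\,m^{-1/2}T^{1-\gamma/2}.$$
Substituting the two choices of $T$ proves (b) and (c). ∎

## 6 Discussion

The linearized network is lazy for every $\gamma>0$, so all the thresholds above are caused by the kinks. A single crossing changes the kernel by only $O(1/m)$, but it changes the later path of the crossing neuron completely. Nesterov's own choice $\gamma=3$, which lies outside the range of [3], is lazy on every dataset.

Our results hold the data fixed, and we have not given a width bound that is polynomial in $n$ and $1/\lambda_0$. They concern the flow and not the algorithm with a fixed step size. The lower bounds concern the displacement of neurons, and do not show that the kernel changes appreciably or that the loss fails to converge.

Theorem 3 does not decide whether $R_m\to0$ at $\gamma=4/3$. For correlated inputs, it also remains open for which $\gamma<2$ one has $R_m\to0$. There the error has several frequencies, and the monotonicity of Lemma 4.1 is no longer available for all neurons.

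## Appendix A. Proof of Lemma 2.2

The central limit theorem gives $f(0)\Rightarrow N(0,\Sigma)$, where $\Sigma$ is the Gram matrix of the functions $w\mapsto\sigma(w^\top x_i)$ under the Gaussian measure. These functions have kinks on distinct hyperplanes, so they are linearly independent and $\Sigma\succ0$. Hoeffding's inequality gives the bound on $H(0)$.

Each $z_{ri}(0)$ is $N(0,m)$. Its density is at most $0.4/\sqrt m$ everywhere and at least $0.3/\sqrt m$ on $[-\log m,\log m]$. With probability tending to one, all these variables lie in $[-m,m]$.

Divide this range into cells of length $\frac14m^{-1/2}\log^2m$. By Chernoff's bound and a union bound, with probability tending to one every cell holds at most $\frac14\log^2m$ of them, for each $i$. This gives (R2).

The component of $w_r(0)$ orthogonal to $x_i$ is independent of $(z_{ri}(0),a_r)$. With fixed positive probability it has the required pattern with a fixed margin. The lower Chernoff bound on the same cells gives (R3). ∎

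## Appendix B. Proof of Theorem 2(b)

As in Section 5, we may take $n=1$ and $\Delta(0)<0$, and we use the notation $b,\omega$ of Section 5.3. Neurons with $z_r(0)<0$ never move. The others satisfy $z_r=z_r(0)+a_ru$ until their first contact.

Let $t_1$ be the first positive zero of $\dot u$. By (3.4), $\omega t_1$ tends to the first minimum point of $j$. A neuron that reaches zero before $t_1$ crosses transversally, and from then on $t^\gamma\dot z_r$ is a negative constant. Its total displacement is at most $C$ if $\gamma>1$, and infinite if $\gamma\le1$. Such neurons exist by (R3).

It remains to exclude other contacts. On $[0,t_1]$, $u$ agrees with the solution of
$$Dv=y-\frac1m\sum_{r:\,z_r(0)>0}a_r\,\sigma(z_r(0)+a_rv),\qquad v(0)=\dot v(0)=0 .$$
This is damped motion in a convex potential, so $u(t_1)=\max_{[0,T]}v$ for a fixed large $T$. By Gronwall's inequality, this maximum is $C/m$-Lipschitz in each $z_r(0)>0$. Given the other variables, at most one value of $z_r(0)$ can equal it. So almost surely no neuron has a contact at $t_1$.

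After $t_1$, and until a further contact, $u$ is a damped linear oscillator about an equilibrium $b+o(1)$. Its amplitude is at most $b\,|\min j|+o(1)$. We have $|\min j|<1$, because $j^2+j'^2$ decreases. So $0<u\le u(t_1)$, no further contact occurs, and the surviving neurons have $\|\xi_r\|\le C$. ∎

## Appendix C. Proof of Lemma 5.4

Let $\zeta=\zeta_1<\zeta_2<\cdots$ be the positive zeros of $j$. We use two classical facts [16]. First, $j(t)=\prod_l(1-t^2/\zeta_l^2)$. Second, $\zeta<\pi$, because Bessel zeros increase with the order and $\nu<1/2$.

Put $X=-j'/j$. By the product formula, $tX$ increases strictly from $0$ to $\infty$ on $(0,\zeta)$. So $Q$ changes sign at the unique $t_*$ with $t_*X(t_*)=(\gamma-1)/(1-\kappa)$.

The function $Y=t^{\gamma-1}j$ solves $Y''+\frac{2-\gamma}tY'+Y=0$. It is strictly decreasing on $[t_*,\zeta]$, and $\mu:=-Y'(t_*)/Y(t_*)$ equals $\kappa X(t_*)$. The energy $\mathcal E=Y^2+Y'^2$ is nonincreasing, and $\mathcal E(t_*)=(1+\mu^2)Y(t_*)^2$. It therefore suffices to show that $\log\big(\mathcal E(t_*)/\mathcal E(\zeta)\big)>\mu^2$.

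Suppose $\mu\le1$. On $[t_*,\zeta]$, the angle $\vartheta=\arctan(-Y'/Y)$ runs from at most $\pi/4$ to $\pi/2$, and it satisfies $\vartheta'=1-\frac{2-\gamma}t\sin\vartheta\cos\vartheta\le1$. Hence
$$\log\frac{\mathcal E(t_*)}{\mathcal E(\zeta)}=\int_{t_*}^\zeta\frac{2(2-\gamma)}t\sin^2\vartheta\,dt\ge\frac{2(2-\gamma)}\pi\Big(\frac\pi8+\frac14\Big)>0.4\,(2-\gamma).$$
For fixed $\gamma$ we have $\mu\to0$ as $\kappa\to0$, which settles the case of small $\kappa$.

If $\gamma\le4/3$ and $\kappa\le1/2$, then $t_*X(t_*)\le2/3$. Since $X'=1+X^2-\gamma X/t$, we have $\arctan X\le t$. So $X(t_*)\ge1$ would force $t_*X(t_*)\ge\pi/4>2/3$. Thus $\mu<1/2$, and $\mu^2<1/4<0.4\,(2-\gamma)$. ∎
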